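# SQUARE-ROOT ACCELERATION OF OVER-RELAXATION FOR NONLINEAR EQUATIONS WITH PAIRWISE COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For suitable linear systems, over-relaxation reduces the number of Gauss–Seidel sweeps to its square root. We prove non-asymptotic theorems of this kind for nonlinear problems whose blocks of unknowns interact in pairs. Let $F$ have a Lipschitz, uniformly nonsingular Jacobian on a large enough ball, and let each equation of $F(x)=0$ involve at most two blocks. No gradient structure, monotonicity or diagonal dominance is assumed. Then a cyclic over-relaxation reduces the residual by a factor $\varepsilon$ in $O(\kappa\log(2/\varepsilon)+\kappa\sqrt\alpha+\alpha)$ sweeps, where $\kappa$ is a condition number and $\alpha$ is the Kantorovich number. The usual bounds for relaxation are quadratic in $\kappa$.

The same idea gives global accelerated rates for smooth pairwise convex energies, and the rate $O(k^{-2})$ for a clipped over-relaxed Sinkhorn iteration on scalable matrices. It also gives a global convergence factor $1-ch$ for the nongradient difference equations $\Delta_hu=g(\cdot,u,\nabla_hu)$, with $g$ continuous, nondecreasing in $u$ and Lipschitz in the gradient.

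**Key Words and Phrases:** Semi-local convergence, nonlinear equation, successive over-relaxation, acceleration, matrix scaling.

**2020 Mathematics Subject Classification:** 65H10, 65K05, 65N22.

## 1. INTRODUCTION

We seek a solution of

$$F(x)=0,\qquad x\in D, \tag{1.1}$$

where $D\subset\mathbb R^n$ is open and $F=(f_1,\dots,f_n)^T$ maps $D$ into $\mathbb R^n$. Split the unknowns into $m\ge2$ blocks, $x=(x_1,\dots,x_m)$. A block may be a single coordinate. A relaxation step changes one block,

$$x_i\leftarrow x_i-\omega t_i, \tag{1.2}$$

where the correction $t_i$ depends only on the current point. A *sweep* does this for $i=1,\dots,m$ in turn, and $x^k$ denotes the iterate after $k$ sweeps.

For gradients of convex functions, global convergence theorems for (1.2) are due to Schechter [13] and to Brewster and Kannan [4]. For nongradient mappings, Bers [3] and Gipser [7] used diagonal dominance. Yin [17] dispensed with both assumptions. By applying a greedy coordinate relaxation to $\|F\|^2$, he obtained a semi-local theorem for uniformly nonsingular $F'$. The number of steps it guarantees grows like the square of the condition number, and the guarantee degenerates as the admissible step approaches twice the basic one.

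The reason for over-relaxing, however, is Young's discovery [18] that a value of $\omega$ near 2 reduces the number of sweeps to its square root. Young treated consistently ordered matrices, and Kahan extended the result to Stieltjes matrices in any order (see [15]). For nonlinear equations the classical counterpart [12] is asymptotic: it is obtained by linearizing at the solution. The standard global estimates for cyclic descent, such as [2], show no acceleration.

In this paper we prove that the acceleration holds from the starting point when the blocks interact in pairs. Let $J_i(x)$ consist of the columns of $F'(x)$ belonging to block $i$. For (1.1) we use the step

$$x_i\leftarrow x_i-2\bigl(J_i(x)^TJ_i(x)+\lambda I\bigr)^{-1}J_i(x)^TF(x). \tag{1.3}$$

This is twice a block Levenberg–Marquardt step. For a single coordinate it is (1.2) with

$$t_i=\frac{F^TJ_i}{\|J_i\|^2},\qquad \omega=\frac{2\|J_i\|^2}{\|J_i\|^2+\lambda}.$$

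Our results are the following.

1. Theorem 3.1 is a semi-local theorem for (1.3) whose sweep count is linear in the condition number. It assumes a Lipschitz, uniformly nonsingular Jacobian and at most two blocks in each equation. The last condition always holds if $m=2$, and it holds for banded systems with long enough consecutive blocks.
2. Theorem 4.1 gives global accelerated rates for a regularized SOR–Newton method. It applies to sums of convex functions of two blocks whose diagonal Hessian blocks are bounded and Lipschitz.
3. Theorem 4.2 gives the error bound $O(R^3/k^2)$ for an over-relaxed Sinkhorn iteration clipped to a cube $[-R,R]^n$ that contains a solution, provided the initial error is at most $R$.
4. Theorem 5.1 gives global convergence at Young's rate, with a fixed $\omega$, for Bers's difference equations with gradient-dependent terms.

We know of no earlier non-asymptotic acceleration theorem for plain relaxation with nonquadratic coupling or with such nongradient terms. For over-relaxed Sinkhorn iterations, [8, 14] prove global convergence and local acceleration. Methods that carry an additional momentum sequence do have accelerated rates [1, 9, 11, 16]. Our point is that the relaxation parameter alone suffices. We do not treat the greedy order of [17], and our parameters require bounds on the constants of the problem. Numerical constants are not optimized.

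The proofs follow Garabedian's view [6] of over-relaxation as a damped wave equation. They adapt the classical multiplier method for such equations to the discrete iteration.

## 2. A DESCENT ESTIMATE FOR THE ALGORITHM

Norms are Euclidean unless marked, and $S(c,R)$ is the closed ball with centre $c$ and radius $R$. Let

$$\varphi(x)=\sum_{i<j}\varphi_{ij}(x_i,x_j),\qquad H(u,v)=\sum_{i<j}\varphi_{ij}(u_i,v_j),$$

with continuously differentiable terms. A term depending on one block only may be entered in $H$ as a function of $u_i$. Write $\bar x=(x,x)$, so that $\varphi(x)=H(\bar x)$ and $\nabla\varphi(x)=H_u(\bar x)+H_v(\bar x)$. Put

$$\mathcal D(w,w')=H(w)-H(w')-\langle\nabla H(w'),w-w'\rangle .$$

Consider a sweep from $x$ to $y$, and let $d=y-x$. Let $p_i$ and $q_i$ be the values of $\nabla_i\varphi$ immediately before and immediately after block $i$ is changed. Gauss–Seidel makes $q=0$, whereas strong over-relaxation makes $p+q$ small.

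**Lemma 2.1.** *For every sweep,*

$$p=H_u(x,x)+H_v(y,x),\qquad q=H_u(y,x)+H_v(y,y). \tag{2.1}$$

*Given $z$, put $w=(y,x)$ and $\Pi(x)=\langle H_u(\bar x)-H_u(\bar z),x-z\rangle$. Then the quantity*

$$\Theta=\Bigl\langle p+q,\frac{x+y}2-z\Bigr\rangle+\frac12\langle q-p,d\rangle$$

*satisfies*

$$\begin{aligned}\Theta={}&\varphi(y)-\varphi(z)+\langle\nabla\varphi(z),x-z\rangle+\Pi(x)-\Pi(y)\\&+\mathcal D(\bar z,\bar y)+\mathcal D(w,\bar z)+\mathcal D(\bar z,w).\end{aligned}\tag{2.2}$$

*Proof.* When block $i$ is changed, the blocks $j<i$ have the values $y_j$ and the blocks $j>i$ have the values $x_j$. This gives (2.1). Since $\Theta=\langle p,x-z\rangle+\langle q,y-z\rangle$, it follows that

$$\Theta=\langle\nabla H(w),w-\bar z\rangle+\langle\nabla\varphi(y),y-z\rangle+\langle H_u(\bar x),x-z\rangle-\langle H_u(\bar y),y-z\rangle .$$

The first term equals

$$\mathcal D(w,\bar z)+\mathcal D(\bar z,w)+\langle\nabla\varphi(z),x-z\rangle+\langle H_u(\bar z),y-x\rangle,$$

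and the second equals $\varphi(y)-\varphi(z)+\mathcal D(\bar z,\bar y)$. Collecting terms gives (2.2). $\square$

The next theorem shows that if a decrease $\delta$ is available within distance $R$, over-relaxation achieves a fixed fraction of it in $O(R\sqrt{(L+MR)/\delta})$ sweeps. The corresponding count for ordinary descent is $LR^2/\delta$. Hypothesis (2.3) is an approximate form of convexity and smoothness.

**Theorem 2.2.** *Let $H$ be continuously differentiable near $S\times S$, where $S=S(x^0,R)$, and let $z$ minimize $\varphi$ on $S$. Let $L>0$, $M\ge0$ and $0<\delta\le\min\{\varphi(x^0)-\varphi(z),LR^2\}$. Assume that*

$$\min\{\mathcal D(w,\bar z),\mathcal D(\bar z,w)\}\ge\frac1{2L}\|\nabla H(w)-\nabla H(\bar z)\|^2-\frac\delta{12},\qquad w\in S\times S. \tag{2.3}$$

*Let $\eta\ge R^{-1}\sqrt{(L+MR)\delta}$, $a=\eta R^2/\delta$ and $T=\lceil29a\rceil$. Then $T\le30a$. If each of the first $T$ sweeps satisfies*

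$$\varphi(y)\le\varphi(x)-\eta\|d\|^2,\qquad \|p+q\|\le5\eta\|d\|+M\|d\|^2,\qquad \langle q-p,d\rangle\le L\|d\|^2, \tag{2.4}$$

*then $\varphi(x^T)\le\varphi(x^0)-\delta/30$.*

*Proof.* We have $a\ge R\sqrt{L/\delta}\ge1$, so $T\le30a$. Suppose that the last assertion fails, and write $d^k=x^{k+1}-x^k$. By (2.4) and the Cauchy–Schwarz inequality,

$$\sum_{k<T}\|d^k\|^2\le\frac\delta{30\eta},\qquad \sum_{k<T}\|d^k\|\le R .$$

Thus $x^k\in S$ for $k\le T$, and so $\langle\nabla\varphi(z),x^k-z\rangle\ge0$.

Put $\Delta=\varphi(x^0)-\varphi(z)\ge\delta$. By (2.2) and (2.3), the sweep starting at $x^k$ has

$$\Theta_k\ge\Delta-\frac\delta{30}-\frac\delta4+\Pi(x^k)-\Pi(x^{k+1})\ge\frac23\Delta+\Pi(x^k)-\Pi(x^{k+1}).$$

Also $\mathcal D(\bar x^k,\bar z)\le\Delta$. Hence (2.3) gives $\|\nabla H(\bar x^k)-\nabla H(\bar z)\|\le\frac32\sqrt{L\Delta}$, and

$$|\Pi(x^k)|\le3R\sqrt{L\Delta}\le3a\Delta .$$

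On the other hand, the definition of $\Theta$ and (2.4) give

$$\sum_{k<T}\Theta_k\le10\eta R\sum_{k<T}\|d^k\|+2(L+MR)\sum_{k<T}\|d^k\|^2\le11\eta R^2\le11a\Delta .$$

Therefore $\frac23T\Delta\le17a\Delta$, which contradicts $T\ge29a$. $\square$

It is enough to verify the three inequalities (2.4) for each block step separately.

## 3. SEMI-LOCAL CONVERGENCE OF THE ALGORITHM

**Theorem 3.1.** *Let $F:D\to\mathbb R^n$ be continuously differentiable, and let each $f_l$ depend on at most two blocks. Let $\sigma,\nu,\ell>0$, and put*

$$\rho_0=\|F(x^0)\|,\qquad t_0=120\rho_0/\sigma .$$

*Assume that $S(x^0,t_0)\subset D$ and that, on this ball and for all $i$,*

$$\|F'(x)^{-1}\|\le1/\sigma,\qquad \|J_i(x)\|\le\nu,\qquad \|J_i(x)-J_i(y)\|\le\ell\|x-y\|.$$

*Choose*

$$\lambda\ge10^3\sqrt{(\nu^2+\ell\rho_0)(\sigma^2+\ell\rho_0)}, \tag{3.1}$$

*and put $\theta=\exp(-\sigma^2/(3600\lambda))$. Then for the algorithm (1.3):*

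- *(i) all iterates, including those within a sweep, lie in $S(x^0,t_0)$;*
- *(ii) $x^k$ converges to a point $x^*\in S(x^0,t_0)$ with $F(x^*)=0$;*
- *(iii) $\|F(x^k)\|\le2\rho_0\theta^k$ and $\|x^k-x^*\|\le2t_0\theta^k$.*

*Proof.* Note that $\sigma\le\nu$, so $\lambda\ge10^3(\sigma^2+\ell\rho_0)$. Put

$$\varphi=\tfrac12\|F\|^2,\qquad \eta=\lambda/4,\qquad L=150(\nu^2+\ell\rho_0),\qquad M=\nu\ell/2 .$$

*Step 1: one block step.* Let $F$ and $J=J_i$ be evaluated at a point of the ball with $\|F\|\le\rho_0$. Let $d_i$ be the step (1.3). Then

$$\|F+Jd_i\|^2=\|F\|^2-\lambda\|d_i\|^2 .$$

In particular $\|d_i\|\le\|F\|/\sqrt\lambda\le\|F\|/\sigma$.

Suppose that the new point is also in the ball, and mark the values there by $+$. We have $F^+=F+Jd_i+e$ with $\|e\|\le\ell\|d_i\|^2/2\le\rho_0$. Consequently

$$\|F^+\|^2\le\|F\|^2-\lambda\|d_i\|^2+3\rho_0\|e\|\le\|F\|^2-\tfrac\lambda2\|d_i\|^2,$$

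$$p_i+q_i=-\lambda d_i+J^Te+(J^+-J)^TF^+,$$

$$\langle q_i-p_i,d_i\rangle=\langle F^+-F,Jd_i\rangle+\langle F^+,(J^+-J)d_i\rangle\le(\nu^2+\ell\rho_0)\|d_i\|^2 .$$

These relations imply (2.4).

*Step 2: the stages.* We group the sweeps into stages. We prove by induction that the starting point $c$ of each stage satisfies

$$\|c-x^0\|\le120(\rho_0-\rho)/\sigma,\qquad\text{where }\rho=\|F(c)\|. \tag{3.2}$$

This holds for $c=x^0$, and it implies $S(c,120\rho/\sigma)\subset S(x^0,t_0)$. If $\rho=0$, the iteration is stationary from then on. Otherwise put

$$\tau=\min\Bigl\{1,\frac{\sigma^2}{600\ell\rho}\Bigr\},\qquad R=\frac{\tau\rho}\sigma,\qquad \delta=\frac{\tau\rho^2}4 .$$

Then $\ell R\le\sigma/600$, $MR\le L$, and

$$\frac{\delta}{R^2}=\frac{\sigma^2}{4\tau}\le150(\sigma^2+\ell\rho_0)\le L .$$

By (3.1), $\eta\ge R^{-1}\sqrt{(L+MR)\delta}$. The stage consists of $T=\lceil29a\rceil\le30a$ sweeps, where $a=\eta R^2/\delta=\lambda\tau/\sigma^2$.

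As long as Step 1 applies, the squared step lengths in the stage sum to at most $\rho^2/(2\eta)$. The current point is therefore within $\sqrt{T\rho^2/(2\eta)}\le8\rho/\sigma$ of $c$, and the next one is within $9\rho/\sigma$. By induction on the block steps, the whole stage stays in $S(x^0,t_0)$ and satisfies (2.4).

*Step 3: the remaining hypotheses of Theorem 2.2.* Assign each equation to a pair $i<j$ that contains its blocks. Let $F_{ij}$ be the vector of equations assigned to this pair. Put $G(u,v)=(F_{ij}(u_i,v_j))_{i<j}$, so that $H=\frac12\|G\|^2$.

Let $u,v\in S=S(c,R)$. Form $v^{[i]}$ from $v$ by replacing $v_i$ with $u_i$, and form $u^{[j]}$ from $u$ by replacing $u_j$ with $v_j$. These points lie in $S(c,\sqrt2R)$, and

$$\|G'(u,v)(\xi,\xi')\|^2\le2\sum_i\|J_i(v^{[i]})\xi_i\|^2+2\sum_j\|J_j(u^{[j]})\xi'_j\|^2 .$$

Thus $\|G'\|\le\sqrt2\,\nu$ on $S\times S$. The same estimate for differences shows that $G'$ is $\sqrt2\,\ell$-Lipschitz there. Since $S\times S$ has diameter $\sqrt8R$,

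$$\|G(w)-G(w')-G'(w')(w-w')\|\le\zeta:=6\ell R^2\le\tau\rho/100 . \tag{3.3}$$

The point $c-\tau F'(c)^{-1}F(c)$ lies in $S$. By (3.3), its residual is at most $(1-\tau/2)\rho$. Hence a minimizer $z$ of $\varphi$ on $S$ satisfies $\varphi(c)-\varphi(z)\ge\delta$.

For $w\in S\times S$ put $g=\|G(w)-G(\bar z)\|$. Using $\|G(\bar z)\|\le\rho$ and (3.3), we obtain

$$\min\{\mathcal D(w,\bar z),\mathcal D(\bar z,w)\}\ge\tfrac12g^2-(\rho+g)\zeta\ge\tfrac14g^2-\rho\zeta-\zeta^2,$$

$$\frac1{2L}\|\nabla H(w)-\nabla H(\bar z)\|^2\le\frac{(\sqrt2\,\nu g+4\ell R\rho)^2}{2L}\le\tfrac14g^2+\tfrac12\rho\zeta .$$

Since $\frac32\rho\zeta+\zeta^2\le2\rho\zeta\le\delta/12$, condition (2.3) holds.

*Step 4: conclusion.* Let $\rho^+$ be the residual norm at the end of the stage. By Theorem 2.2, the decrease $b=\frac12(\rho^2-(\rho^+)^2)$ is at least $\delta/30$. Hence

$$\rho^+\le e^{-\tau/120}\rho\le\theta^T\rho,\qquad \theta^T\ge\tfrac12 .$$

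The sum of $\|x^{k+1}-x^k\|$ over the stage is at most

$$\sqrt{\frac{Tb}\eta}\le R\sqrt{\frac{30b}\delta}\le\frac{30Rb}\delta=\frac{120b}{\sigma\rho}\le\frac{120(\rho-\rho^+)}\sigma .$$

This proves (3.2) for the next stage, and (i) follows. It also shows that $(x^k)$ has finite length, so it converges. Its limit is a zero of $F$, which is (ii).

Finally, let $x^k$ belong to a stage that starts at $x^{k_0}$. Then $\|F(x^k)\|\le\|F(x^{k_0})\|\le\rho_0\theta^{k_0}\le2\rho_0\theta^k$. The length of the sequence after $x^{k_0}$ is at most $120\|F(x^{k_0})\|/\sigma$. This proves (iii). $\square$

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, put $\kappa=\nu/\sigma$ and $\alpha=\ell\rho_0/\sigma^2$. Take equality in (3.1). Recompute $\lambda$ from the current residual at the end of any stage at which the residual has been halved since $\lambda$ was last set. Then, for $0<\varepsilon<1$, we have $\|F(x^k)\|\le\varepsilon\rho_0$ after*

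$$O\bigl(\kappa\log(2/\varepsilon)+\kappa\sqrt\alpha+\alpha\bigr)$$

*sweeps, with an absolute implied constant.*

*Proof.* By (3.2), the ball belonging to a new starting point is contained in the previous ball. After $s$ restarts the Kantorovich number is at most $\alpha_s=2^{-s}\alpha$. The next halving takes $O(\lambda/\sigma^2)=O(\kappa+\kappa\sqrt{\alpha_s}+\alpha_s)$ sweeps. Now sum over $s$. $\square$

**Remark 3.3.** The restriction on the coupling cannot simply be dropped. Take three scalar blocks and $F(x)=A^{1/2}x$, where $A=\mathbf 1\mathbf 1^T+\sigma^2I$ and $\sigma\le1$. The matrix $Q$ of one sweep satisfies

$$\det(I-Q)=\frac{8\det A}{(1+\sigma^2+\lambda)^3}\le32\sigma^4 .$$

So its spectral radius is at least $1-O(\sigma^{4/3})$ for every $\lambda\ge0$. Theorem 3.1 would give $1-c\sigma$.

## 4. GLOBAL CONVERGENCE FOR GRADIENT MAPPINGS

Let $F=\nabla\varphi$ on $\mathbb R^n$, where each $\varphi_{ij}$ is convex and twice continuously differentiable. Assume that $\varphi$ attains its minimum $\varphi^*$. Assume also that each diagonal Hessian block satisfies $\nabla^2_{ii}\varphi\preceq\frac L2I$ and is $M$-Lipschitz as a function of $x_i$.

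We use the SOR–Newton step with a cubic regularization:

$$\bigl(\nabla_{ii}^2\varphi+(2\eta+\tfrac M2\|d_i\|)I\bigr)d_i=-2\nabla_i\varphi . \tag{4.1}$$

This determines $d_i$ uniquely, since it is the optimality condition of a strongly convex problem.

Given $\Delta_0$ and radii $R_s$, put $\Delta_s=(59/60)^s\Delta_0$ and $\delta_s=\Delta_s/2$. Stage $s=0,1,\dots$ consists of $T_s$ sweeps with parameter $\eta_s$, where

$$\eta_s=R_s^{-1}\sqrt{(L+MR_s)\delta_s},\qquad T_s=\lceil29\eta_sR_s^2/\delta_s\rceil .$$

**Theorem 4.1.** *Under these assumptions the following hold, with absolute implied constants.*

*(i) Suppose that every $x$ with $\varphi(x)\le\varphi(x^0)$ is within distance $R$ of a minimizer. Take $R_s=R$ and $\Delta_0=LR^2$. Then, for $k\ge1$,*

$$\varphi(x^k)-\varphi^*=O\bigl((L+MR)R^2/k^2\bigr).$$

*(ii) Suppose that $\varphi$ is $\mu$-strongly convex. Take $\Delta_0\ge\varphi(x^0)-\varphi^*$ positive and $R_s=\sqrt{2\Delta_s/\mu}$. Then, for $0<\varepsilon<1$, we have $\varphi(x^k)-\varphi^*\le\varepsilon\Delta_0$ after*

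$$O\bigl(\sqrt{L/\mu}\,\log(2/\varepsilon)+\sqrt{MR_0/\mu}\bigr)$$

*sweeps.*

*Proof.* The Hessian of each $\varphi_{ij}$ is at most twice its block diagonal part. Summing as in Step 3 above gives $0\preceq\nabla^2H\preceq LI$. By the standard inequality for smooth convex functions [11, Theorem 2.1.5], (2.3) holds even without the term $\delta/12$.

Taylor's formula and (4.1) show that a block step changes $\varphi$ by at most

$$-\eta\|d_i\|^2-\tfrac M4\|d_i\|^3+\tfrac M6\|d_i\|^3\le-\eta\|d_i\|^2 .$$

They also give $\|p_i+q_i\|\le2\eta\|d_i\|+M\|d_i\|^2$. The last inequality of (2.4) follows from the bound on $\nabla^2_{ii}\varphi$.

We claim that the error $\varphi-\varphi^*$ is at most $\Delta_s$ at the start of stage $s$. For $s=0$ this is assumed in (ii), and in (i) it follows from $\nabla^2H\preceq LI$.

Assume the claim for $s$. If the error is below $\delta_s$, it stays below $\Delta_{s+1}$. Otherwise Theorem 2.2 applies, because the ball of radius $R_s$ about the current point contains a minimizer and $\delta_s\le LR_s^2$. It yields a decrease of at least $\Delta_s/60$. This proves the claim.

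Finally, $T_s\le30R_s\sqrt{(L+MR_s)/\delta_s}$. In (i) these bounds form an increasing geometric sequence. In (ii) they equal $60\sqrt{(L+MR_s)/\mu}$, and $R_s$ decreases geometrically. Summation gives both assertions. $\square$

We turn to matrix scaling, where the Hessian is unbounded. Number the rows of a nonnegative matrix $(a_{ij})$ by $i\in I=\{1,\dots,n_1\}$ and its columns by $j\in J=\{n_1+1,\dots,n\}$. Let positive target sums $b_i$ be given, with $\sum_Ib_i=\sum_Jb_j=1$. Put

$$\pi_{ij}(x)=a_{ij}e^{x_i+x_j},\qquad \varphi(x)=\sum_{i,j}\pi_{ij}(x)-\langle b,x\rangle .$$

Then $\partial_i\varphi=s_i-b_i$, where $s_i$ is the corresponding row or column sum of $\pi(x)$.

Sinkhorn's iteration is Gauss–Seidel for these equations. Its standard error bound is $O(R^2/k)$, where $R$ bounds the logarithmic scalings [5]. We over-relax it as follows. Find the unique root $t$ of

$$s_i\,\frac{e^t-1}t=b_i(1-\eta t), \tag{4.2}$$

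where the quotient is 1 at $t=0$. Then replace $x_i$ by the point of $[-R,R]$ nearest to $x_i+t$. Equation (4.2) is the discrete gradient form of SOR (see [10]). To first order, it multiplies Sinkhorn's step by $\omega=2/(1+2\eta)$.

**Theorem 4.2.** *Let $R\ge1$. Assume that $[-R,R]^n$ contains $x^0$ and a minimizer $z$ of $\varphi$ over $\mathbb R^n$, and that $\varphi(x^0)-\varphi(z)\le R$. For $l=0,1,\dots$, perform $\lceil50R\,2^{l/2}\rceil$ sweeps with $\eta=2^{-l/2}$. Then*

$$\varphi(x^k)-\varphi(z)\le CR^3/k^2,\qquad k\ge1,$$

*with an absolute constant $C$.*

*Proof.* Consider a coordinate step $d_i=y_i-x_i$. Put

$$\bar s=s_i\,\frac{e^{d_i}-1}{d_i},\qquad \xi=b_i-\bar s-\eta b_id_i .$$

Either $\xi=0$, or the step was clipped and $\xi$ has the sign of $t$. In both cases $\xi d_i\ge0$ and $\xi(y_i-z_i)\ge0$. The decrease of $\varphi$ is therefore

$$e_i=(b_i-\bar s)d_i\ge\eta b_id_i^2 ,$$

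and

$$2(\bar s-b_i)(y_i-z_i)\le-2\eta b_id_i(y_i-z_i)\le\eta b_i\bigl[(x_i-z_i)^2-(y_i-z_i)^2\bigr].$$

A direct calculation gives $q_i-p_i=\bar sd_i$ and $p_i+q_i=2(\bar s-b_i)+\bar s\chi$, where

$$0\le\chi=d_i\coth(d_i/2)-2\le\min\{d_i^2/6,|d_i|\}.$$

Thus $\bar s\chi\le b_id_i^2/6+e_i$ and $\bar sd_i^2\le b_id_i^2+2Re_i$. The contribution of this step to $\Theta$ is at most

$$2(\bar s-b_i)(y_i-z_i)+e_i+2R\bar s\chi+\tfrac12\bar sd_i^2\le\eta b_i\bigl[(x_i-z_i)^2-(y_i-z_i)^2\bigr]+\frac{5Re_i}\eta, \tag{4.3}$$

where we used $R\ge1\ge\eta$.

Suppose that stage $l$ starts with error at most $\Delta=2^{-l}R$, so that $\eta=\sqrt{\Delta/R}$. Since $\nabla\varphi(z)=0$ and $e^w-1-w\ge(e^{w/2}-1)^2$, every iterate $x$ of the stage satisfies

$$\sum_{i,j}\Bigl(\sqrt{\pi_{ij}(x)}-\sqrt{\pi_{ij}(z)}\Bigr)^2\le\varphi(x)-\varphi(z)\le\Delta .$$

The entries of $\pi(z)$ sum to 1, so $\sum|\pi_{ij}(x)-\pi_{ij}(z)|\le2\sqrt\Delta+\Delta$. Hence

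$$|\Pi(x)|=\Bigl|\sum_{i\in I}(s_i-b_i)(x_i-z_i)\Bigr|\le2R(2\sqrt\Delta+\Delta).$$

As $H$ is convex, all the terms $\mathcal D$ in (2.2) are nonnegative. Sum (2.2) and (4.3) over the $T$ sweeps of the stage. The final error $\Delta^+$ satisfies

$$T\Delta^+\le8\eta R^2+\frac{5R\Delta}\eta+8R\sqrt\Delta+4R\Delta\le25R^{3/2}\sqrt\Delta .$$

Thus $\Delta^+\le\Delta/2$. By induction, the error is at most $2^{-l}R$ throughout stage $l$. There $k=O(R\,2^{l/2})$, and the assertion follows. $\square$

We do not claim that the dependence on $\alpha$, $M$ or $R$ in Sections 3 and 4 is optimal.

## 5. GLOBAL CONVERGENCE FOR BERS'S EQUATIONS

Let $\Omega_h$ be any nonempty subset of $h\mathbb Z^N\cap[0,1]^N$, numbered in any order. The values at all other grid points are prescribed. Consider the equations

$$f_i(x)=\sum_{j\sim i}(x_i-x_j)+h^2g_i\bigl(x_i,(\nabla_hx)_i\bigr)=0,\qquad i\in\Omega_h. \tag{5.1}$$

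Here $j$ runs over the $2N$ neighbours of $i$, and $\nabla_h$ is the central difference gradient. Each $g_i(t,\zeta)$ is continuous, nondecreasing in $t$ and $\beta$-Lipschitz in $\zeta$. In general $F$ is neither a gradient mapping nor monotone.

We relax (5.1) directly. With $x$ holding the latest values, the new value $y_i$ is the unique solution of

$$y_i=x_i-\frac\omega{2N}\Bigl[\sum_{j\sim i}(x_i-x_j)+h^2g_i\bigl(y_i,(\nabla_hx)_i\bigr)\Bigr]. \tag{5.2}$$

For $g=0$ this is the usual SOR method.

Let $A$ be the matrix of $-h^2\Delta_h$ with zero boundary values, and write $|w|_A^2=\langle Aw,w\rangle$. For a solution $x^*$ put

$$\gamma_i(t)=h^2\bigl[g_i(x_i^*+t,(\nabla_hx^*)_i)-g_i(x_i^*,(\nabla_hx^*)_i)\bigr],$$

$$\Gamma(w)=\sum_i\int_0^{w_i}\gamma_i(t)\,dt,\qquad E(w)=\tfrac12|w|_A^2+\Gamma(w).$$

The function $\Gamma$ is convex and nonnegative.

**Theorem 5.1.** *There are positive constants $K_0,c,C$, depending only on $N$ and $\beta$, with the following property. Let $h\le1/(2\beta+1)$, $K\ge K_0$ and $\omega=2/(1+Kh)$. Then (5.1) has a unique solution $x^*$, and for every $x^0$ the iteration (5.2) satisfies*

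$$E(x^k-x^*)\le CK\,(1+ch/K)^{-k}\,E(x^0-x^*).$$

Thus $O(h^{-1}\log(2/\varepsilon))$ sweeps reduce $E$ by the factor $\varepsilon$. By Young's theory [18], no fixed $\omega$ gives a better power of $h$, even for Poisson's equation on a square in the natural order.

*Proof.* The constants below depend only on $N$ and $\beta$. Vectors are extended by zero outside $\Omega_h$.

Call a matrix $B$ *admissible* if $(Bw)_i=h^2\langle b_i,(\nabla_hw)_i\rangle$ with $\|b_i\|\le\beta$. Then $A+B$ has nonpositive off-diagonal entries, and

$$h\|w\|\le C|w|_A,\qquad \|Bw\|\le Ch|w|_A,\qquad \langle(A+B)w,w\rangle\ge\tfrac12|w|_A^2-C_1h^2\|w\|^2. \tag{5.3}$$

The first of these is the discrete Poincaré inequality.

*Step 1: a barrier.* Let $a=2\beta+1$ and $\psi_i=1+e^{2a}-e^{a\xi_i}$, where $\xi_i$ is the first coordinate of the point $i$. This formula takes values in $[1,C]$ on $\Omega_h$ and its neighbours. Replacing the values outside $\Omega_h$ by zero only increases $(A+B)\psi$. Therefore

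$$((A+B)\psi)_i\ge e^{a\xi_i}\bigl(2\cosh ah-2-\beta h\sinh ah\bigr)\ge h^2 .$$

It follows that, for $r\ge0$,

$$|w|\le r\psi\ \text{ and }\ w_i=\pm r\psi_i\quad\Longrightarrow\quad\pm((A+B)w)_i\ge rh^2. \tag{5.4}$$

Every difference $F(x)-F(x')$ has the form $(A+B+Q)(x-x')$, with $B$ admissible and $Q$ diagonal and nonnegative. By (5.4), $\|F(x)-F(x')\|_\infty\ge ch^2\|x-x'\|_\infty$. Thus $F$ is injective with closed range. By invariance of domain it is onto, so $x^*$ exists and is unique.

*Step 2: a multiplier.* We use a truncation in the manner of Stampacchia. For $\epsilon>0$ let

$$V_0(y)=\tfrac12\min_{r\ge0}\bigl\{\|(|y|-r\psi)_+\|^2+\epsilon h^{-N}r^2\bigr\}.$$

This is the Moreau envelope of the convex function $\frac12\epsilon h^{-N}\max_i(y_i/\psi_i)^2$. Hence $V_0$ is convex, and its gradient $Y=y-Z$ is 1-Lipschitz. Here $Z$ is $y$ clipped to $[-r\psi,r\psi]$, for the minimizing $r$.

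The optimality condition for $r$ is $\epsilon h^{-N}r=\langle|Y|,\psi\rangle$. Therefore

$$\|Y\|_1\le\epsilon h^{-N}r\le C\|Y\|_1 . \tag{5.5}$$

By (5.4), $\langle(A+B)Z,Y\rangle\ge h^2r\|Y\|_1$.

As in the proof of Nash's inequality, split Parseval's integral at the frequency $\Lambda h$. This gives

$$\|Y\|^2\le C(\Lambda h)^{-2}|Y|_A^2+C(\Lambda h)^N\|Y\|_1^2 .$$

For a large constant $\Lambda$, this and (5.5) yield

$$C_1h^2\|Y\|^2\le\tfrac14|Y|_A^2+C_2\epsilon h^2r\|Y\|_1,$$

where $C_2$ does not depend on $\epsilon$. Fix $\epsilon=1/(2C_2)$. By (5.3),

$$\langle(A+B)y,Y\rangle\ge\tfrac14|Y|_A^2+\tfrac12h^2r\|Y\|_1\ge\tfrac18|Y|_A^2+c_1h^2\|y\|^2 .$$

In the last step we used the Poincaré inequality for $Y$, and $\|Z\|^2\le Ch^{-N}r^2\le Cr\|Y\|_1$.

Now put $\epsilon'=\min\{1,c_1/C_1\}$, $V=V_0+\frac{\epsilon'}2\|\cdot\|^2$ and $X(y)=\nabla V(y)=Y+\epsilon'y$. Then $0\le V(y)\le\|y\|^2$, and $X$ is 2-Lipschitz with $X(0)=0$. Each $Y_i$ has the sign of $y_i$ or vanishes. Using (5.3) again, we obtain, for every admissible $B$,

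$$\langle(A+B)y,X(y)\rangle\ge c\bigl(|y|_A^2+|X(y)|_A^2\bigr),\qquad \langle\gamma(y),X(y)\rangle\ge\epsilon'\Gamma(y). \tag{5.6}$$

*Step 3: two estimates for a sweep.* From now on $x$ and $y$ denote the errors before and after a sweep. Apply the notation of Section 2 to $\varphi=\frac12|\cdot|_A^2$, written as a sum over the grid edges. With $\eta=NKh$, equation (5.2) becomes

$$\tfrac12(p+q)+\eta d+\gamma(y)+By+e=0,\qquad \|e\|\le Ch\|d\|. \tag{5.7}$$

The admissible matrix $B$ depends on the sweep and represents the change of $g_i$ in its second argument. The term $e$ accounts for the neighbours that have not yet been updated.

Multiply (5.7) by $d$. Since $\varphi$ is quadratic, $\frac12\langle p+q,d\rangle=\varphi(y)-\varphi(x)$. By convexity of $\Gamma$ and (5.3), for large $K$,

$$E(y)-E(x)\le-\frac\eta2\|d\|^2+\frac{Ch^2}\eta E(y). \tag{5.8}$$

The form $H$ is quadratic, and $\|\nabla H(\bar w)\|\le C|w|_A$. Put $Pw=H_u(\bar w)$ and $X=X(y)$. Then (2.1) gives

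$$\tfrac12\langle p+q,X\rangle=\langle Ay,X\rangle-\tfrac12\langle Pd,X\rangle-\tfrac12\langle d,H_v(\bar X)\rangle .$$

With $\Phi(w)=\frac12\langle Pw,X(w)\rangle$, we have

$$\bigl|\tfrac12\langle Pd,X\rangle-\Phi(y)+\Phi(x)\bigr|=\tfrac12\bigl|\langle Px,X(y)-X(x)\rangle\bigr|\le C(|y|_A+\|d\|)\|d\|.$$

Moreover $\langle d,X\rangle\ge V(y)-V(x)$, and

$$|\langle e,X\rangle|+|\langle d,H_v(\bar X)\rangle|\le C\|d\|\,|X|_A .$$

Now multiply (5.7) by $X$, and use (5.6) to absorb the mixed terms. For $W=\eta V-\Phi$ the result is

$$W(y)-W(x)\le-cE(y)+C\|d\|^2, \tag{5.9}$$

with constants independent of $K$.

*Step 4: conclusion.* By (5.3), $|\Phi|\le C_3E/h$. For $K\ge1$, the function $\mathcal E=E+hW/(2C_3)$ therefore satisfies $\frac12E\le\mathcal E\le CKE$. By (5.8) and (5.9),

$$\mathcal E(y)-\mathcal E(x)\le\Bigl(C-\frac{NK}2\Bigr)h\|d\|^2+\Bigl(\frac CK-c\Bigr)hE(y).$$

For $K\ge K_0$ with $K_0$ large, the right side is at most $-chE(y)/2$. After renaming $c$, we get $(1+ch/K)\,\mathcal E(y)\le\mathcal E(x)$. Iterating this inequality proves the theorem. $\square$
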